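# A SHORT PROOF OF THE BLOKH–GUTIN BOUND FOR THE MAXIMIZING TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximizing traveling salesman problem (MTSP) for non-negative $n\times n$ matrices, $n\ge 3$. Blokh and Gutin solved it in time $O(n)$ when only the entries next to the main diagonal can be non-zero. They proved that the same algorithm has relative error at most $n/(2\alpha(n-1))$ when each of these entries is at least $\alpha\ge3$ times each of the remaining ones. We reprove both results without exchanging arcs or rearranging tours. The error bound follows by adding two inequalities, and it holds for every $\alpha>0$. For $\alpha\ge1$ we also find the exact worst-case error when ties are broken arbitrarily. It tends to $1/(3\alpha+1)$ as $n\to\infty$.

## 1. Introduction

Let $W=[w_{ij}]$ be a non-negative $n\times n$ matrix. The maximizing traveling salesman problem (MTSP) asks for a cyclic permutation $\pi$ of $1,\dots,n$ with the largest value of $\sum_i w_{i\pi(i)}$. We assume throughout that $n\ge3$, since otherwise there is only one such permutation.

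Blokh and Gutin [2] considered two classes of non-negative matrices. The class $M(n)$ consists of those whose non-zero entries all lie in positions with $|i-j|=1$. The class $M(n,\alpha)$ consists of those satisfying

$$\min_{|i-j|=1}w_{ij}\ \ge\ \alpha\max_{|i-j|\ne1}w_{ij}. \tag{1}$$

Their main result is that one $O(n)$-algorithm is exact on $M(n)$ [2, Theorem 2] and has relative error at most $n/(2\alpha(n-1))$ on $M(n,\alpha)$ for $\alpha\ge3$ [2, Theorem 4]. We prove both parts in full, as Theorems 1 and 2 below. Their separate NP-hardness theorem is neither used nor reproved.

The arguments in [2] proceed by modifying tours. For $M(n)$, an exchange lemma treats the arcs between vertices 1 and 2, and an arbitrary tour is then rearranged into a pyramidal one (see [3] for such tours). For $M(n,\alpha)$, a second exchange, of three arcs, shows that some optimal tour has at least $n/2$ arcs between consecutive vertices. That exchange is where $\alpha\ge3$ is used. The error bound must then be deduced from this structural fact, a step left to the reader.

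Our proof of the error bound needs no information on the structure of optimal tours. The algorithm maximizes the weight collected next to the diagonal, so it collects at least as much there as an optimal tour, the tour $(1,2,\dots,n,1)$, or the reverse of the latter. A weighted average of these three comparisons gives the bound, with no restriction on $\alpha>0$. For $M(n)$, a single local condition describes the sets of arcs between consecutive vertices that fit into a tour, and the recurrences can be read off from it. Theorem 3, which gives the exact worst case for $\alpha\ge1$, is a supplement and is not needed for either proof.

The algorithm and its recurrences are due to Blokh and Gutin. Patching disjoint paths into a tour is standard. So is covering a set of arcs by a few systems of paths and averaging their weights: this is the path-coloring method of Kosaraju, Park and Stein [4] (cf. [1,5]). We use a very simple instance of it, and we know of no earlier application to $M(n,\alpha)$.

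## 2. Notation and Definitions

As in [2], $G[W]$ is the complete digraph on $1,\dots,n$ in which the arc $(i,j)$ has weight $w_{ij}$, and a *tour* is a directed Hamiltonian cycle. We write $w(F)$ for the total weight of a set of arcs $F$. A *maximum* tour is a tour of largest weight.

The arcs $(j,j+1)$ are *forward* and the arcs $(j+1,j)$ are *backward*. Arcs of these two types, and the corresponding entries of $W$, are *basic*. There are $2(n-1)$ of them. Replacing all non-basic entries of $W$ by zero gives a matrix $W^*\in M(n)$, with weight function $w^*\le w$. The tours $(1,2,\dots,n,1)$ and $(n,n-1,\dots,1,n)$ are called *monotone*.

## 3. Matrices from $M(n)$

Call a set of basic arcs *admissible* if no vertex meets both a forward and a backward arc of the set.

*A set of basic arcs is contained in a tour if and only if it is admissible.* Indeed, a forward and a backward arc with a common vertex have the same head, have the same tail, or form a 2-cycle, so no tour contains both. Conversely, an admissible set splits $1,\dots,n$ into intervals, each spanned by a directed path (possibly a single vertex). Joining these paths cyclically gives a tour.

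Since the entries are non-negative, the weight of a maximum tour of $G[W^*]$ therefore equals the largest weight of an admissible set.

**Theorem 1** (Blokh and Gutin). *Let $n\ge3$ and $W\in M(n)$. Put $f_1(1)=f_2(1)=0$ and, for $i=2,\dots,n$ and $j=n+1-i$,*

$$f_1(i)=\max\{w_{j,j+1}+f_1(i-1);\ f_2(i-1)\},$$

$$f_2(i)=\max\{w_{j+1,j}+f_2(i-1);\ f_1(i-1)\}.$$

*Then a maximum tour of $G[W]$ has weight*

$$f(n)=\max\{w_{12}+f_1(n-1);\ w_{21}+f_2(n-1)\},$$

*and such a tour can be found in time $O(n)$.*

**Proof:** Consider the admissible sets on the last $i$ vertices $j,\dots,n$. Let $A_1(i)$ consist of those with no backward arc at $j$, and $A_2(i)$ of those with no forward arc at $j$. Each of the sets belongs to at least one of these families. We show by induction that $f_s(i)$ is the largest weight in $A_s(i)$. This is clear for $i=1$.

For $i\ge2$, a member of $A_1(i)$ is either the arc $(j,j+1)$ together with an arbitrary member of $A_1(i-1)$, or an arbitrary member of $A_1(i-1)\cup A_2(i-1)$. So the largest weight in $A_1(i)$ is

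$$\max\{w_{j,j+1}+f_1(i-1);\ f_1(i-1);\ f_2(i-1)\}=f_1(i),$$

because $w_{j,j+1}\ge0$. The case of $A_2(i)$ is symmetric.

Hence a maximum tour has weight $\max\{f_1(n);f_2(n)\}$, which equals $f(n)$ since $w_{12},w_{21}\ge0$. Evaluating the recurrences, tracing back a heaviest admissible set and joining its paths take time $O(n)$. □

## 4. Matrices from $M(n,\alpha)$

For $W\in M(n,\alpha)$, the algorithm returns a maximum tour $T^*$ of $G[W^*]$. Its *relative error* is

$$\varepsilon=\frac{w(T)-w(T^*)}{w(T)},$$

where $T$ is a maximum tour of $G[W]$. We put $\varepsilon=0$ if $w(T)=0$. The next proof uses nothing from Section 3.

**Theorem 2.** *Let $n\ge3$, $\alpha>0$ and $W\in M(n,\alpha)$, and put $c=2\alpha(n-1)/n$. Every maximum tour $T^*$ of $G[W^*]$ has relative error*

$$\varepsilon\le\frac1c=\frac{n}{2\alpha(n-1)}.$$

*If $c\ge1$, in particular if $\alpha\ge1$, then even $\varepsilon\le 1/(c+1)$.*

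**Proof:** Since $\varepsilon\le1$, we may assume that $c\ge1$. Let $m$ be the largest non-basic entry of $W$. Let $T$ have $k$ non-basic arcs, and let its basic arcs have total weight $b$. Then $w(T)\le b+km$.

Every tour $H$ satisfies $w(T^*)\ge w^*(T^*)\ge w^*(H)$. Taking $H=T$ gives

$$w(T^*)\ge b. \tag{2}$$

The two monotone tours together contain all $2(n-1)$ basic arcs. Of these, $n-k$ lie in $T$, and each of the other $n-2+k$ weighs at least $\alpha m$ by (1). Taking for $H$ the two monotone tours and adding, we get

$$2w(T^*)\ge b+(n-2+k)\alpha m. \tag{3}$$

As $k\le n$, we have $(n-2+k)\alpha\ge\left(\frac{n-2}{n}+1\right)k\alpha=ck$. Adding $c-1$ times (2) to (3) therefore gives

$$(c+1)\,w(T^*)\ \ge\ c\,(b+km)\ \ge\ c\,w(T),$$

that is, $\varepsilon\le1/(c+1)$. □

This completes the proof of the result of Blokh and Gutin. The same two inequalities give the best possible bound if we first arrange that $k\le n/2$. The idea of securing $n/2$ basic arcs comes from [2, Lemma 5]. Here it is enough to enlarge an admissible set.

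**Theorem 3.** *Let $n\ge3$, $\alpha\ge1$ and $h=\lfloor n/2\rfloor$. The largest relative error, over all $W\in M(n,\alpha)$ and all maximum tours $T^*$ of $G[W^*]$, equals*

$$\frac{h}{(n-2+h)\alpha+h}.$$

**Proof:** Extend the set of basic arcs of $T$ to an inclusion-maximal admissible set $F$. Every vertex meets an arc of $F$. Otherwise we could join it to a consecutive vertex $v$ by an arc of the type that $F$ already has at $v$ (of either type if $F$ has no arc at $v$). Thus $|F|=n-k$ with $1\le k\le h$.

Put $b=w(F)$ and define $m$ as before. If $t$ arcs were added, then $T$ has $k+t$ non-basic arcs, while the added arcs weigh at least $t\alpha m\ge tm$ in total. Hence $w(T)\le b+km$. Inequality (2) holds because $F$ lies in a tour, and (3) holds because $n-2+k$ basic arcs lie outside $F$. Now take $c=(n-2+h)\alpha/h\ge1$. Since $k\le h$, we again have $(n-2+k)\alpha\ge ck$. The same addition gives $\varepsilon\le1/(c+1)$, which is the stated value.

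To attain this value, split $1,\dots,n$ into $h$ intervals with at least two vertices each. Let $F$ now consist of the forward arcs inside the first, third, … intervals and the backward arcs inside the others. This is a maximal admissible set with $n-h$ arcs, so it lies in a tour $X$ with exactly $h$ non-basic arcs.

Call a pair $\{j,j+1\}$ a *boundary* if its vertices lie in different intervals. There are $h-1$ boundaries and $n-h$ other pairs $\{j,j+1\}$. Give every basic arc the initial weight $\alpha$. For each boundary $\{j,j+1\}$, add a bonus $\alpha$ to the arc of $F$ at $j$ and a bonus $\alpha$ to the arc of $F$ at $j+1$. These two arcs have opposite types, and an arc may receive bonuses from two boundaries. At least one of the arcs $(1,n)$, $(n,1)$ is not in $X$. Give one such arc weight 0, and set all other non-basic entries equal to 1. Then $W\in M(n,\alpha)$ and

$$w(X)=L+h,\qquad\text{where}\quad L=(n-h)\alpha+2(h-1)\alpha=(n-2+h)\alpha.$$

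An admissible set has at most one arc on each pair $\{j,j+1\}$. At a boundary it cannot contain both an arc across the boundary and the two arcs carrying that boundary's bonuses. Counting each bonus with its boundary, the set thus collects at most $2\alpha$ at each boundary and at most $\alpha$ at each other pair. So its weight is at most $L$.

Each monotone tour has an arc on every pair and collects one bonus per boundary. It therefore has weight $L$ in $G[W^*]$ and is maximum there. Let $T^*$ be the monotone tour containing the arc of weight 0. Then $w(T^*)=L$ and $w(T)\ge w(X)=L+h$, so $\varepsilon\ge h/(L+h)$. □
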